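# A Short Convergence Proof for Particle Mean Field Variational Bayes

Claude

*Autonomous unpublished manuscript*

**Abstract.** The convergence theorem of Tran, Tseng and Kohn (2023) asserts that their particle algorithm decreases the Kullback–Leibler divergence and converges to the unique mean field approximation. As printed, the theorem is false, so it cannot be proved at full strength. We prove both conclusions under the original blockwise curvature assumptions after two necessary corrections: the step sizes may vary with the iteration, and convergence to the optimum requires the mean field equations to have a single solution. The proof consists of two short lemmas and a telescoping sum. It uses no diffusion process, Fokker–Planck equation or gradient flow.

## 1 Introduction

Bayesian computation usually starts from a posterior density $\pi=e^{-U}$ whose integrals cannot be evaluated. Mean Field Variational Bayes (MFVB) splits the parameter into blocks $(x,y)$ and replaces $\pi$ by a product measure $q=q_x\otimes q_y$ that minimises
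$$F(q)=\mathrm{KL}(q\|\pi).$$
The classical algorithm optimises one factor at a time, which is practical only when the optimal factors have closed forms. The Particle MFVB (PMFVB) algorithm of Tran, Tseng and Kohn (2023), hereafter TTK, instead moves each factor by one Langevin step.

The main theorem of TTK (Theorem 4, in their Section 5.2) assumes that $U$ is strongly convex and smooth in each block separately. For small step sizes and infinitely many particles, it concludes that $F(q^{(t)})$ is non-increasing and that $q^{(t)}$ converges to the unique minimiser of $F$.

There are two obstacles. First, a Langevin step of fixed size is biased, and can increase the divergence near its target. TTK quote a descent lemma from Cheng and Bartlett (2018), but that descent holds only while the divergence exceeds a tolerance. Second, product measures do not form a convex set, so convexity of the divergence does not give a unique minimiser. Section 6 turns each obstacle into a counterexample.

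**Our contribution.** Theorem 5 is the corrected theorem. Under the curvature assumptions of TTK, steps proportional to the remaining blockwise divergence make $F$ non-increasing, and every limit point solves the mean field equations. The iterates reach the same limit from every starting point if and only if those equations have one solution. That limit is then the unique minimiser.

The main simplification is in the analysis of one Langevin step. We split its noise into two halves and apply the chain rule for relative entropy in both time directions. One direction gives the discretisation error, and the other gives the descent. Two corollaries cover step sizes chosen in advance and give a rate under joint strong convexity. No result of TTK, and no existing convergence result for a Langevin or coordinate algorithm, is used.

**Related work.** Du et al. (2024), referring to a footnote of Jiang et al. (2023), already record that the analysis of TTK contains errors. The closest positive result is that of Lacker (2023). He proves subsequential convergence to solutions of the mean field equations for the continuous-time dynamics, assuming dissipativity and a bounded full Hessian. His proof studies entropy dissipation along a McKean–Vlasov diffusion.

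Du et al. (2024) analyse a related algorithm with simultaneous updates, under joint strong convexity and a third-derivative bound. Nguyen and Vu (2026) relax the convexity at the price of a residual error. Both papers couple the particles to stationary diffusions, and both treat finitely many particles, which we do not. Our argument needs no continuous-time process and no assumption on the mixed derivatives of $U$. We know of no earlier correct proof under the blockwise assumptions alone.

Several ingredients are borrowed.

- Up to constants, Lemma 1 is the one-step bound of Vempala and Wibisono (2019), as refined by Chewi et al. (2022) and Balasubramanian et al. (2022). Their proofs use a Fokker–Planck equation. We have not found the chain-rule proof below in the literature, but its last step uses an inequality of Chewi et al. (2022), which we reprove.
- Our comparison chain is the proximal sampler (Titsias and Papaspiliopoulos, 2018; Lee et al., 2021; Chen et al., 2022). We recall the view of a Langevin step as its linearisation from Liang and Chen (2022). Chain-rule comparisons of discretisations also appear in Altschuler and Chewi (2024).
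- Measuring progress at the half-step, as in Corollary 6, is familiar from two-block coordinate descent (Beck and Tetruashvili, 2013).
- The convexity estimate in Corollary 7 is due to Lavenant and Zanella (2024). Uniqueness in that setting goes back to Lacker et al. (2024).

**Notation.** We identify a measure with its density and write $\mathcal L(X)$ for the law of $X$. The Euclidean norm is $|\cdot|$, and $W_2$ is the 2-Wasserstein distance. For a density $p$ with finite second moment, $\mathrm{Ent}(p)=\int p\log p\in(-\infty,\infty]$.

## 2 Preliminaries

This section lists the four standard facts used in the main proof, and states the one-step estimate.

### 2.1 Relative entropy and Wasserstein space

For (P1) and (P2) see Dupuis and Ellis (1997). For (P3) see Bakry and Émery (1985) and Bobkov and Ledoux (2000). For (P4) see Villani (2009, Chapter 6).

**(P1) Chain rule.** For joint laws $P$ and $\bar P$ of a pair $(A,B)$,
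$$\mathrm{KL}(P\|\bar P)=\mathrm{KL}(P_A\|\bar P_A)+\mathbb E_{P_A}\mathrm{KL}(P_{B|A}\|\bar P_{B|A}).$$
In particular, discarding a variable cannot increase the divergence.

**(P2) Entropy inequality.** The map $p\mapsto\mathrm{KL}(p\|\rho)$ is weakly lower semicontinuous, and for $f\in L^1(p)$,
$$\int f\,dp\le \mathrm{KL}(p\|\rho)+\log\int e^f\,d\rho. \tag{1}$$
If $p$ has mean $b$, optimising over linear $f$ gives
$$\mathrm{KL}\big(p\,\|\,N(a,\gamma I)\big)\ge \frac{|b-a|^2}{2\gamma}. \tag{2}$$

**(P3) Log-Sobolev inequality.** If $p$ and $\rho$ are positive $C^1$ densities and $-\log\rho$ is $a$-strongly convex, then
$$\mathrm{KL}(p\|\rho)\le\frac1{2a}\int\Big|\nabla\log\frac p\rho\Big|^2dp. \tag{3}$$

**(P4) Compactness.** A sequence of probability measures with finite second moments has a $W_2$-convergent subsequence if
$$\lim_{r\to\infty}\limsup_{n}\int_{|z|>r}|z|^2\,dp_n=0.$$
Convergence in $W_2$ implies convergence of the integrals of all continuous functions of at most quadratic growth.

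### 2.2 One Langevin Monte Carlo step

**Lemma 1.** *Let $\rho\propto e^{-V}$ on $\mathbb R^k$, where $V$ is $c$-strongly convex with $C$-Lipschitz gradient. Let $X\sim\mu$ have finite second moment, with $\mathrm{KL}(\mu\|\rho)<\infty$. For $0\le h\le 1/(2C)$, let $\mu'$ be the law of*
$$X'=X-\tfrac h2\nabla V(X)+\sqrt h\,\eta,$$
*where $\eta\sim N(0,I)$ is independent of $X$. Then*
$$\mathrm{KL}(\mu'\|\rho)-\mathrm{KL}(\mu\|\rho)\le-\frac{ch}{11}\max\big\{\mathrm{KL}(\mu\|\rho),\mathrm{KL}(\mu'\|\rho)\big\}+kC^2h^2. \tag{4}$$

The proof is in Appendix B.

## 3 Mean Field Variational Bayes

Let $\pi=e^{-U}$ be a probability density on $\mathbb R^{d_x}\times\mathbb R^{d_y}$, and put $d=d_x+d_y$. TTK take compact domains for technical convenience. Their Gaussian updates leave every compact set, so we work on the whole space. Section 6.2 shows that compact domains would not rescue the printed theorem.

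The following assumption holds throughout. It is that of TTK, with $c=\min(c_1,c_2)$ and $C=\max(C_1,C_2)$.

**Assumption 2.** *There are constants $0<c\le C$ such that, at every $(x,y)$,*
$$cI\preceq\nabla^2_{xx}U\preceq CI,\qquad cI\preceq\nabla^2_{yy}U\preceq CI.$$

This assumption already controls the growth of $U$. A function $g$ on $\mathbb R^k$ with $C$-Lipschitz gradient satisfies $g(a+u)\le g(a)+\langle\nabla g(a),u\rangle+C|u|^2/2$. Integrating $e^{-g(a+u)}$ over $u$, or taking $u=-\nabla g(a)/C$, gives respectively
$$e^{-g(a)}\le C^{k/2}\int e^{-g},\qquad |\nabla g(a)|^2\le 2C\big(g(a)-\inf g\big). \tag{5}$$
The first bound, applied in each block, gives $\pi\le C^{d/2}$. So $u_0=\inf U$ is finite. By the second bound, $\sqrt{1+U-u_0}$ has bounded partial gradients and is therefore Lipschitz. Hence $U$ is continuous with at most quadratic growth, and its partial gradients grow at most linearly.

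Let $\mathcal Q$ be the set of product densities with finite second moments, and let $F^*=\inf_{\mathcal Q}F$. For $q\in\mathcal Q$ define
$$V_x^q(x)=\int U(x,y)\,q_y(dy),\qquad A_x(q)=\log\int e^{-V_x^q},\qquad \rho_x^q=e^{-V_x^q-A_x(q)}.$$
These depend only on $q_y$. The growth bounds allow differentiation under the integral, so $V_x^q$ is $c$-strongly convex with $C$-Lipschitz gradient. Define $V_y^q$, $A_y$ and $\rho_y^q$ symmetrically, and put
$$\Delta_x(q)=\mathrm{KL}(q_x\|\rho_x^q),\qquad \Delta_y(q)=\mathrm{KL}(q_y\|\rho_y^q),\qquad \Delta=\Delta_x+\Delta_y.$$
The *mean field equations* are $q_x=\rho_x^q$ and $q_y=\rho_y^q$. Their solution set is
$$\mathcal S=\{q\in\mathcal Q:\Delta(q)=0\}.$$

Since $F(q)=\mathrm{Ent}(q_x)+\mathrm{Ent}(q_y)+\int U\,dq$, we have
$$F(q)=\Delta_x(q)+\mathrm{Ent}(q_y)-A_x(q)=\Delta_y(q)+\mathrm{Ent}(q_x)-A_y(q), \tag{6}$$
$$\Delta(q)=F(q)+R(q),\qquad R(q):=\int U\,dq+A_x(q)+A_y(q). \tag{7}$$
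By (6), changing only $q_x$ changes $F$ and $\Delta_x$ by the same amount, and likewise for $q_y$.

## 4 Particle Mean Field Variational Bayes

As in the proof of TTK, we study the infinite-particle algorithm, in which averages over the other block are exact. Start from $q^{(0)}\in\mathcal Q$, and write
$$q^{(t)}=\mathcal L(X^{(t)})\otimes\mathcal L(Y^{(t)}),\qquad q^{(t+1/2)}=\mathcal L(X^{(t+1)})\otimes\mathcal L(Y^{(t)}).$$
With fresh independent standard Gaussian vectors $\eta_x,\eta_y$, iteration $t$ is
$$\begin{aligned}
X^{(t+1)}&=X^{(t)}-\tfrac{h_x}2\nabla V_x^{q^{(t)}}(X^{(t)})+\sqrt{h_x}\,\eta_x,\\
Y^{(t+1)}&=Y^{(t)}-\tfrac{h_y}2\nabla V_y^{q^{(t+1/2)}}(Y^{(t)})+\sqrt{h_y}\,\eta_y.
\end{aligned} \tag{8}$$
The step sizes $h_x,h_y\ge0$ may depend on $t$. All iterates lie in $\mathcal Q$.

## 5 Theoretical analysis of particle MFVB

The results of this section are proved in Appendix B.

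### 5.1 Properties of the functional $F$

The next lemma replaces the convexity claim of TTK. It says that approximate solutions of the mean field equations are close to exact ones.

**Lemma 3.** *Let $q_n\in\mathcal Q$ satisfy $\sup_nF(q_n)<\infty$ and $\Delta(q_n)\to0$. Then, along a subsequence, $W_2(q_n,q)\to0$ and $F(q_n)\to F(q)$ for some $q\in\mathcal S$.*

**Corollary 4.** *The functional $F$ has a minimiser on $\mathcal Q$, and every minimiser belongs to $\mathcal S$. If $\mathcal S=\{q^*\}$, then $q^*$ is the unique minimiser, and $F(q_n)\to F^*$ implies $W_2(q_n,q^*)\to0$.*

### 5.2 Convergence of the particle MFVB algorithm

**Theorem 5.** *Let Assumption 2 hold, let $q^{(0)}\in\mathcal Q$, and fix $0<\theta\le c/(22dC^2)$. Suppose that at each iteration*
$$h_x\le\theta\min\{1,\Delta_x(q^{(t)})\},\qquad h_y\le\theta\min\{1,\Delta_y(q^{(t+1/2)})\}. \tag{9}$$

*(i) Neither half-step increases $F$. In particular, $F(q^{(t)})$ is non-increasing.*

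*(ii) With equality in (9), the sequence $(q^{(t)})$ is relatively compact in $W_2$, and all its limit points lie in $\mathcal S$.*

*(iii) With equality in (9), $q^{(t)}$ converges in $W_2$ to the same limit $q^*$ for every $q^{(0)}$ if and only if $\mathcal S=\{q^*\}$. In that case $q^*$ is the unique minimiser of $F$, and $F(q^{(t)})\downarrow F^*$.*

No other descent rule avoids the condition in (iii). By (6), a half-step that moves a point of $\mathcal S$ strictly increases $F$. So any method whose half-steps never increase $F$ fixes every point of $\mathcal S$.

Rule (9) gives a precise meaning to "sufficiently small", but it involves divergences that are rarely computable. The same lemmas handle positive steps chosen in advance. Write $\underline h_t$ and $\overline h_t$ for the smaller and larger step at iteration $t$.

**Corollary 6.** *Suppose that $\mathcal S=\{q^*\}$. For $b\ge F^*+1$ and $0<\varepsilon\le1$, there is $\delta=\delta(b,\varepsilon)>0$ such that $F(q^{(t)})\le b$ and $\overline h_t^{\,2}\le\delta\,\underline h_t$ imply*
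$$F(q^{(t+1)})\le\max\big\{F(q^{(t)})-\delta\,\underline h_t,\;F^*+\varepsilon\big\}. \tag{10}$$
*Consequently, the following hold when $F(q^{(0)})\le b$.*

*(i) With constant steps $h_x=h_y\le\delta$, the value $F(q^{(t)})$ decreases until it is at most $F^*+\varepsilon$. This takes finitely many iterations, and it never exceeds that level again.*

*(ii) If $\overline h_t^{\,2}/\underline h_t$ is bounded by $\delta(b,1)$ and tends to zero, and $\sum_t\underline h_t=\infty$, then $F(q^{(t)})\to F^*$ and $W_2(q^{(t)},q^*)\to0$.*

**Corollary 7.** *Suppose that $U$ is also $\alpha$-strongly convex jointly in $(x,y)$, with $\alpha>0$. Then $\mathcal S$ is a single point. For constant steps $h_x=h_y=h\in(0,1/(2C)]$,*
$$F(q^{(t)})-F^*\le\Big(1+\frac{c\alpha h}{11C}\Big)^{-t}\big(F(q^{(0)})-F^*\big)+\frac{12\,dC^3}{c\alpha}\,h.$$

## 6 Examples

### 6.1 A Gaussian target: constant steps fail

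This is the standard example of Langevin bias; see Vempala and Wibisono (2019). Let $\pi=N(0,I_2)$, so that $c=C=1$ and $\mathcal S=\{\pi\}$. Start from $N(0,\frac12I_2)$, with any constant steps in $(0,2)$.

A factor with step $h$ stays centred Gaussian, and its variance obeys $v_{t+1}=(1-h/2)^2v_t+h$. Thus $v_t$ increases strictly to $(1-h/4)^{-1}>1$. The factor contributes $(v_t-1-\log v_t)/2$ to $F$. Hence $F(q^{(t)})$ is eventually strictly increasing, and $q^{(t)}$ does not converge to $\pi$. Both printed conclusions fail, however small the constant steps are.

### 6.2 A mixture target: uniqueness fails

On $\mathbb R^2$, let
$$U(x,y)=\tfrac12(x-y)^2+\tfrac18y^2-\log\cosh y+\text{const}.$$
Here $y$ is an equal mixture of $N(-4,4)$ and $N(4,4)$, and $x\,|\,y\sim N(y,1)$. Assumption 2 holds with $c=1/4$ and $C=5/4$. Appendix A shows that
$$F(q)\ge F^*+0.48\quad\text{whenever both factors of }q\text{ are even}. \tag{11}$$

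Since $U(-x,-y)=U(x,y)$, reflecting a minimiser gives a minimiser, and by (11) it is a different one. Moreover, even factors give odd drifts in (8), so they stay even. From such a start, the algorithm stays at least $0.48$ above the minimum for every choice of steps.

This is the symmetry breaking familiar from the Curie–Weiss model. Nguyen and Vu (2026, Proposition 2.8) use the same reflection argument for another potential. Ours is chosen to satisfy Assumption 2.

### 6.3 Bayesian logistic regression

With covariates $z_i$ and prior $N(0,\sigma_0^2I)$, the negative log posterior satisfies
$$\sigma_0^{-2}I\preceq\nabla^2U\preceq\sigma_0^{-2}I+\tfrac14\sum_i z_iz_i^\top.$$
By Corollary 7, $\mathcal S$ is a single point. All the conclusions of Section 5.2 therefore hold for this model, which is the first application in TTK.

## 7 Discussion

Blockwise curvature is enough for descent and for convergence to the set of mean field solutions. It does not make that set a single point, and it does not remove the bias of a constant step. Once these two points are corrected, both conclusions of TTK follow by a discrete-time argument.

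Our results concern the recursion (8). We do not bound the errors from finitely many particles or from subsampling them, and we do not address the separate posterior consistency theorem of TTK.

## Appendix A: Derivation for the mixture example

Let $\varphi=N(0,I_2)$. For a constant $K$,
$$F(q)=K+\mathrm{KL}(q\|\varphi)+\mathbb E_q\big[-XY+\tfrac18Y^2-\log\cosh Y\big].$$
If the factors are even, then $\mathbb E_q[XY]=0$. Using $\log\cosh y\le y^2/2$ and then (1),
$$F(q)-K\ge\mathrm{KL}(q\|\varphi)-\tfrac38\mathbb E_qY^2\ge-\log\mathbb E_\varphi e^{3Y^2/8}=-\log2.$$
For $p=N(4,1)\otimes N(4,1)$, we have $\mathrm{KL}(p\|\varphi)=\mathbb E_p[XY]=16$. Using $\log\cosh y\ge y-\log2$,
$$F(p)-K\le\tfrac{17}8-4+\log2.$$
The two bounds differ by $\frac{15}8-2\log2>0.48$, which proves (11).

If $\pi$ is restricted to $[-L,L]^2$, only $K$ changes. The lower bound still holds. The upper bound holds up to $o(1)$ as $L\to\infty$, for $p$ conditioned on the square. So for large $L$ no reflection-invariant measure is a minimiser, and there cannot be a unique minimiser on this compact domain either.

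## Appendix B: Technical proofs

**Proof of Lemma 1.** The case $h=0$ is trivial, so let $\gamma=h/2>0$. Split the noise into two independent standard Gaussian vectors $\xi,\xi'$:
$$Z=X+\sqrt\gamma\,\xi,\qquad X'=Z-\gamma\nabla V(X)+\sqrt\gamma\,\xi'.$$
For comparison, take $\bar X\sim\rho$ and $\bar Z\,|\,\bar X\sim N(\bar X,\gamma I)$. Given both, draw $\bar X'$ from $r_{\bar Z}$, where
$$r_z(u)\propto\exp\Big(-V(u)-\frac{|u-z|^2}{2\gamma}\Big).$$
Since $r_z$ is the law of $\bar X$ given $\bar Z=z$, the pair $(\bar X',\bar Z)$ has the same law as $(\bar X,\bar Z)$. Put
$$\Lambda=\mathrm{KL}\big(\mathcal L(X,Z,X')\,\|\,\mathcal L(\bar X,\bar Z,\bar X')\big),\qquad D=\nabla V(X')-\nabla V(X),$$
and abbreviate $K=\mathrm{KL}(\mu\|\rho)$ and $K'=\mathrm{KL}(\mu'\|\rho)$.

*Forward direction.* The two chains have the same first transition. Their second transitions are $N(Z-\gamma\nabla V(X),\gamma I)$ and $r_Z$. The log-ratio of these densities has gradient $\nabla V(u)-\nabla V(X)$ at $u$, and $-\log r_Z$ is $1/\gamma$-strongly convex. By (P1) and (3),
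$$\Lambda\le K+\frac\gamma2\,\mathbb E|D|^2. \tag{12}$$

*Backward direction.* Write $X'=T+\sqrt\gamma\,\xi'$, where $T$ is independent of $\xi'$. Then $\mu'$ is a Gaussian convolution, so it is smooth and positive. Differentiating the Gaussian kernel gives Tweedie's formula,
$$\nabla\log\mu'(X')=-\gamma^{-1/2}\,\mathbb E[\xi'\,|\,X']. \tag{13}$$
Let $G=\nabla\log(\mu'/\rho)(X')$ and $J=\mathbb E|G|^2$. Both $J$ and $\mathbb E|D|^2$ are finite, by (13) and the linear growth of $\nabla V$. Since $Z-X'=\gamma\nabla V(X)-\sqrt\gamma\,\xi'$, formula (13) gives
$$\mathbb E[Z-X'\,|\,X']=\gamma\big(G-\mathbb E[D\,|\,X']\big).$$
Discard the first variable of each triple and condition on the last. In the comparison chain, $\bar X'\sim\rho$ and $\bar Z\,|\,\bar X'\sim N(\bar X',\gamma I)$. By (P1), (2) and $|a-b|^2\ge\frac12|a|^2-|b|^2$,
$$\Lambda\ge K'+\frac\gamma2\,\mathbb E\big|G-\mathbb E[D\,|\,X']\big|^2\ge K'+\frac\gamma4J-\frac\gamma2\,\mathbb E|D|^2. \tag{14}$$

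*The error term.* By (13), the independence of $T$ and $\xi'$, and the Lipschitz bound,
$$\mathbb E\langle\nabla\log\mu'(X'),\nabla V(X')\rangle=-\gamma^{-1/2}\,\mathbb E\langle\xi',\nabla V(X')-\nabla V(T)\rangle\ge-Ck.$$
Expanding the square in $J$ therefore gives $\mathbb E|\nabla V(X')|^2\le J+2Ck$. Hence
$$\begin{aligned}
\mathbb E|D|^2&\le C^2\,\mathbb E|X'-X|^2=C^2\gamma^2\,\mathbb E|\nabla V(X)|^2+2C^2\gamma k\\
&\le2C^2\gamma^2\big(J+2Ck+\mathbb E|D|^2\big)+2C^2\gamma k.
\end{aligned}$$
As $C\gamma\le1/4$, this rearranges to
$$\mathbb E|D|^2\le\tfrac17\big(J+24C^2\gamma k\big). \tag{15}$$

Together, (12), (14) and (15) give $K'+\frac{3\gamma}{28}J\le K+\frac{24}7kC^2\gamma^2$. By (3), $J\ge2cK'$. Therefore
$$\Big(1+\frac{ch}{10}\Big)K'\le K+kC^2h^2.$$
This gives (4) with $K'$ in place of the maximum. Dividing by $1+ch/10$ and using $ch\le1$ gives it with $K$. ∎

**Proof of Lemma 3.** Let $b=\sup_nF(q_n)$. Given $\lambda>0$, choose a ball $B$ with $\pi(B^c)\le e^{-\lambda}$. Inequality (1) with $f=\lambda\mathbf 1_{B^c}$ gives $q_n(B^c)\le(b+\log2)/\lambda$. So $(q_n)$ is tight.

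Let $a_n$ minimise $V_x^{q_n}$. By (5) and strong convexity,
$$\rho_x^{q_n}(x)\le C^{d_x/2}e^{-c|x-a_n|^2/2}.$$
Apply (1) to $q_{n,x}$ and $\rho_x^{q_n}$, with $f=\frac c4|x-a_n|^2\mathbf 1_{\{|x-a_n|>r\}}$. Using $\log(1+s)\le s$, we obtain
$$\frac c4\int_{|x-a_n|>r}|x-a_n|^2\,dq_{n,x}\le\Delta_x(q_n)+C^{d_x/2}\int_{|u|>r}e^{-c|u|^2/4}\,du. \tag{16}$$
The right side tends to zero as $n,r\to\infty$. So, for some $r$ and all large $n$, the ball of radius $r$ about $a_n$ has $q_{n,x}$-mass above $1/2$. By tightness, so does one fixed ball. The two balls must meet, so $(a_n)$ is bounded.

Now (16) shows that $(q_{n,x})$ satisfies the condition in (P4). The same holds for $(q_{n,y})$. Along a subsequence, $q_n$ therefore converges in $W_2$ to a product measure $q$. By (P2), $F(q)\le\liminf_n F(q_n)<\infty$, so $q\in\mathcal Q$.

Since $U$ is continuous with at most quadratic growth, $\int U\,dq_n\to\int U\,dq$ and $V_x^{q_n}\to V_x^q$ pointwise. Also,
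$$e^{-V_x^{q_n}(x)}\le e^{-u_0-c|x-a_n|^2/2}$$
with $(a_n)$ bounded. Dominated convergence gives $A_x(q_n)\to A_x(q)$, and similarly for $A_y$. Thus $R(q_n)\to R(q)$. By (7),
$$0\le\Delta(q)=F(q)+R(q)\le\liminf_n\big(F(q_n)+R(q_n)\big)=0.$$
Hence $q\in\mathcal S$, and $F(q_n)=\Delta(q_n)-R(q_n)\to-R(q)=F(q)$. ∎

**Proof of Corollary 4.** Let $F(q)<\infty$. By (6), replacing $q_x$ by $\rho_x^q$ lowers $F$ by $\Delta_x(q)$, and likewise for $y$. Hence $\Delta(q)\le2(F(q)-F^*)$. So every minimiser lies in $\mathcal S$, and Lemma 3 applies to every subsequence of a minimising sequence. This gives all the claims. ∎

**Proof of Theorem 5.** We may assume that $F(q^{(0)})<\infty$. Indeed, (i) is trivial while $F$ is infinite. With equality in (9), a factor with $\mathrm{Ent}=\infty$ receives a positive step and then has a bounded density, so $F(q^{(1)})<\infty$.

For any steps at most $1/(2C)$, Lemma 1 and (6) give
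$$F(q^{(t+1/2)})-F(q^{(t)})\le-\frac{ch_x}{11}\max\{\Delta_x(q^{(t)}),\Delta_x(q^{(t+1/2)})\}+d_xC^2h_x^2, \tag{17}$$
$$F(q^{(t+1)})-F(q^{(t+1/2)})\le-\frac{ch_y}{11}\Delta_y(q^{(t+1/2)})+d_yC^2h_y^2. \tag{18}$$
Under (9) the steps are in this range, and the right sides are at most
$$-\frac c{22}h_x\Delta_x(q^{(t)})\qquad\text{and}\qquad-\frac c{22}h_y\Delta_y(q^{(t+1/2)}).$$
This proves (i).

Suppose that equality holds in (9), and let $\psi(s)=s\min\{1,s\}$. Summing over $t$ and using $F\ge0$,
$$\frac{c\theta}{22}\sum_{t\ge0}\Big[\psi\big(\Delta_x(q^{(t)})\big)+\psi\big(\Delta_y(q^{(t+1/2)})\big)\Big]\le F(q^{(0)}).$$
So $\Delta_x(q^{(t)})\to0$ and $\Delta_y(q^{(t+1/2)})\to0$. By (i) and (6), $\Delta_y(q^{(t+1)})\le\Delta_y(q^{(t+1/2)})$. Hence $\Delta(q^{(t)})\to0$, and Lemma 3, applied to every subsequence, proves (ii).

If $\mathcal S=\{q^*\}$, the same application gives $q^{(t)}\to q^*$ and $F(q^{(t)})\to F(q^*)$. By Corollary 4, $q^*$ is the unique minimiser. Conversely, the sequence started at any point of $\mathcal S$ is constant, and $\mathcal S$ is nonempty. A common limit $q^*$ therefore forces $\mathcal S=\{q^*\}$. This proves (iii). ∎

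**Proof of Corollary 6.** By Lemma 3 and $F(q^*)=F^*$, there is $\kappa>0$ such that $\Delta(q)\ge\kappa$ whenever $F^*+\varepsilon/2\le F(q)\le b+1$. Choose $\delta>0$ with
$$\delta\le\frac1{2C},\qquad dC^2\delta^2\le\frac\varepsilon2,\qquad(1+dC^2)\,\delta\le\frac{c\kappa}{11}.$$
The step condition implies $\overline h_t\le\delta$. By (17) and (18), each half-step raises $F$ by at most $\varepsilon/2$, and
$$F(q^{(t+1)})\le F(q^{(t)})-\frac{c\,\underline h_t}{11}\Delta(q^{(t+1/2)})+dC^2\,\overline h_t^{\,2}. \tag{19}$$
If $F(q^{(t+1/2)})<F^*+\varepsilon/2$, then $F(q^{(t+1)})\le F^*+\varepsilon$. Otherwise $\Delta(q^{(t+1/2)})\ge\kappa$, and (19) gives a decrease of at least $\delta\,\underline h_t$. This proves (10).

In both (i) and (ii), induction with (10) gives $F(q^{(t)})\le b$ for all $t$. Part (i) follows at once. In (ii), for each $\varepsilon$, inequality (10) holds for all large $t$. Since $\sum_t\underline h_t=\infty$, we get $\limsup_tF(q^{(t)})\le F^*+\varepsilon$. Let $\varepsilon\to0$ and apply Corollary 4. ∎

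**Proof of Corollary 7.** Only here do we use McCann's (1997) displacement convexity; see also Ambrosio et al. (2008, Proposition 9.3.9). It states that if $(X,X^*)$ is a $W_2$-optimal coupling of two densities with finite second moments, then $s\mapsto\mathrm{Ent}\big(\mathcal L((1-s)X+sX^*)\big)$ is convex on $[0,1]$.

Let $q\in\mathcal Q$ have $F(q)<\infty$, and let $q^*$ be a minimiser. Take independent optimal couplings $(X,X^*)$ and $(Y,Y^*)$ of their factors. Put $w=\mathbb E|X^*-X|^2+\mathbb E|Y^*-Y|^2$.

By (6), replacing $X$ by $(1-s)X+sX^*$ lowers $F$ by at most $\Delta_x(q)$. Displacement convexity and smoothness in $x$ then give
$$-\Delta_x(q)\le s\Big[\mathrm{Ent}(q_x^*)-\mathrm{Ent}(q_x)+\mathbb E\langle\nabla_xU(X,Y),X^*-X\rangle\Big]+\frac{Cs^2}2\,\mathbb E|X^*-X|^2.$$
Add the corresponding bound for $y$ and use joint strong convexity:
$$-\Delta(q)\le-s\big(F(q)-F^*\big)-\tfrac12s(\alpha-Cs)\,w.$$
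Note that $\alpha\le C$. If $q\in\mathcal S$, the choice $s=\alpha/(2C)$ forces $w=0$, so $\mathcal S=\{q^*\}$. For general $q$, the choice $s=\alpha/C$ gives $\Delta(q)\ge\frac\alpha C(F(q)-F^*)$.

Write $e_t=F(q^{(t)})-F^*$ and $\lambda=c\alpha/(11C)$. We may assume that $e_0<\infty$. Inequalities (17) and (18) give
$$e_{t+1}\le e_t-\lambda h\,e_{t+1/2}+dC^2h^2,\qquad e_{t+1/2}\ge e_{t+1}-dC^2h^2.$$
Hence $e_{t+1}\le e_t/(1+\lambda h)+dC^2h^2$. Summing the geometric series and using $\lambda h\le1/22$ proves the bound. ∎
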